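\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Isolated local minima of overparameterized networks]{The number of isolated local minima of overparameterized neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

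\begin{abstract}
We bound from below the number of components of the critical locus of the loss $L$ of an overparameterized feedforward network, trained on $n$ random samples. The activation may be tanh, logistic, softplus, GELU or SiLU. The inputs have any density on a sphere in $\R^a$, with $a\geq 7$ fixed. The labels may follow any nonconstant law of finite variance, and may be noiseless. For two hidden layers of large width $m\leq n^{1-\epsilon}$, divisible by five, we show that the number of local minima with positive definite Hessian is superexponential in the number $d$ of parameters: it exceeds $A^d$ for every constant $A$. At every depth, we show that such minima persist up to widths proportional to $n$. They are barely better than a constant predictor, although width $2\lceil\sqrt n\rceil$ suffices to fit the data exactly. Linear width is the correct threshold, since for $m\geq n$ no critical point is isolated.
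\end{abstract}

\maketitle

\section{Introduction}

Cooper \cite{cooper} proposed to describe the whole critical locus of the loss $L$ of a neural network: the number of its components, their dimensions, and the shape of $L$ near each. She distinguished very wide networks, whose width $m$ exceeds the number $n$ of samples, from mildly overparameterized ones, where $m$ has order $\sqrt n$. In the first regime she showed that every critical point is degenerate and no local minimum is isolated. She singled out the second regime as the realistic one, and left its non-global minima undescribed.

One might hope that the first picture survives in the second regime, at least on typical data. When there are far more parameters than samples, it seems that some direction should always be left free. We show that this is false. The loss has a vast number of local minima at which the data pin down every parameter, and this requires nothing of the labels except that they are not constant.

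\subsection{Previous results}
At widths $m\geq n$, spurious valleys and strict non-global minima are ruled out under various hypotheses in \cite{nguyen}, \cite{venturi} and \cite{lds}. Li, Ding and Sun \cite{lds} also study the width at which bad basins disappear. For a fixed smooth activation in their class, they place it between $1$ and $n$.

For smooth activations, the bad minima we know of are found on data chosen for the purpose. Auer, Herbster and Warmuth \cite{ahw} gave a single neuron exponentially many local minima, on data it cannot fit. Petzka and Sminchisescu \cite{petzka} and Ding, Li and Sun \cite{dls} constructed bad minima of wide networks, with specially chosen labels. Their minima are not isolated, and neither are those obtained by duplicating neurons \cite{fa}, \cite{dls26}. For ReLU networks with one hidden layer, there are bad minima on designed data up to width nearly $n$ \cite{ssg}, and for certain population losses \cite{ss}, \cite{zimmermann}.

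On typical data, the evidence has pointed the other way. Most activation regions of suitable mildly overparameterized ReLU networks contain no bad differentiable minimum \cite{sh}, \cite{karhadkar}. The jamming analogy of \cite{geiger} suggests that bad minima disappear once $d$ exceeds a constant multiple of $n$. We know of no earlier proof that a deep overparameterized network has even one nondegenerate bad minimum on random data.

\subsection{Our contribution}
The hypotheses are given in Section \ref{setting}. The depth is $\ell\geq3$, and $L_0$ denotes the loss of the best constant predictor. A local minimum is \emph{nondegenerate} if the Hessian of $L$ in all $d$ parameters is positive definite there. Such a point is a component of the critical locus, and it attracts an open set under gradient flow.

\medskip\noindent
{\bf Theorem \ref{many}.}
Let $\ell=3$, and fix $A>1$ and $\epsilon>0$. There is an $m_0$ such that with high probability, for every multiple $m$ of $5$ with $m_0\leq m\leq n^{1-\epsilon}$, the loss has at least $A^d$ nondegenerate local minima with $L\geq(1-\epsilon)L_0$.
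\medskip

Here $d\sim m^2$, so the count reaches $\exp(n^{2-2\epsilon})$. It does not come from permutations and sign changes of neurons, which number only $\exp(O(m\log m))$. At any depth we obtain a smaller count, over a larger range of widths.

\medskip\noindent
{\bf Theorem \ref{deep}.}
Fix $\ell\geq3$ and $\epsilon>0$. There is a $c>0$ such that with high probability, for every multiple $m$ of $5$ with $10\leq m\leq cn$, the loss has at least $\binom{\lceil cn\rceil}{m/5}$ nondegenerate local minima with $L\geq(1-\epsilon)L_0$. Their vectors of predictions are pairwise distinct.
\medskip

The global minimum is zero once $m\geq2\lceil\sqrt n\rceil$ (Proposition \ref{onto}), so in that range all these minima lie in spurious valleys. The next statement shows that Theorem \ref{deep} has the right range up to the constant $c$. For $\ell\geq3$ it also answers the question in \cite{cooper} of whether very wide networks can have isolated saddles.

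\medskip\noindent
{\bf Proposition \ref{wide}.}
If $m\geq n$, every critical point of $L$ lies on a line of critical points.
\medskip

The proofs start from small clusters of samples, each seen by five neurons of the first layer. Combining local minima of separate pieces of a data set is an idea of \cite{ahw}. Prescribing the residual so that certain second order forms become definite is an idea of \cite{dls}, and related forms appear in \cite{fa} and \cite{petzka}. We add three things.

First, we prescribe the residual through the positions of the inputs near a level set of a small network, so the labels need not be chosen. Second, we glue the clusters with a tolerance independent of the width, so that a random sample contains enough of them. Third, we let the neurons of the second layer choose among $J$ stable states at each cluster. We show that $J^{cm^2}$ of these arrays of choices give local minima.

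\subsection{Outline of paper}
Section \ref{setting} fixes notation. Section \ref{templates} designs the clusters and finds them in the sample. Sections \ref{deepsec} and \ref{manysec} prove the two theorems. Sections \ref{mildsec} and \ref{widesec} treat global minima and very wide networks, and Section \ref{discussion} compares the regimes.

\section{Setting and notation}\label{setting}

We consider fully connected networks $f_p=A_\ell\circ\sigma\circ\cdots\circ\sigma\circ A_1$ from $\R^a$ to $\R$, where $A_k(x)=M_kx+b_k$. There are $q=\ell-1\geq2$ hidden layers, each of width $m$, and $d=(\ell-2)m^2+(a+\ell)m+1$ parameters. Put
$$\Phi(p)=(f_p(x_\alpha))_{\alpha=1}^n,\qquad L(p)=\frac12\sum_{\alpha=1}^n(f_p(x_\alpha)-y_\alpha)^2.$$

\subsection{Data}
The samples are independent copies of a pair $(x,y)$. We assume that $a\geq7$, that $x$ has a density on the unit sphere of $\R^a$, and that $0<\operatorname{Var}y<\infty$. Shifting the last bias, we take $\E y=0$. The law, the depth and the activation are fixed, and \emph{with high probability} means with probability tending to $1$ as $n\to\infty$. Positive constants $c,C$ may change from line to line, but never depend on $m$ or $n$.

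\subsection{Activation functions}
We assume that $\sigma$ is real analytic on $\R$ and that, after a constant is subtracted from it, the following hold.
\begin{enumerate}
\item[(A1)] The functions $\sigma,\sigma',\sigma''$ are $O(e^{cz})$ as $z\to-\infty$.
\item[(A2)] If $\lambda\sigma+Q\sigma'+P\sigma''=0$ for a constant $\lambda$ and polynomials $P,Q$, then $\lambda$, $P$ and $Q$ vanish.
\end{enumerate}
The logistic function, tanh and SiLU satisfy (A2) because they have infinitely many simple complex poles. For softplus, differentiate the identity and use the same argument. For GELU, letting $z\to+\infty$ gives $Q=-\lambda z$, and then $(2-z^2)P=\lambda z^2$ forces $\lambda=0$ and $P=0$. All five satisfy (A1).

Adding a constant to $\sigma$ or negating it changes $L$ by a linear change of coordinates. Since $(\sigma')^2$ tends to $0$ at $-\infty$ and is not identically zero, we may therefore assume that $\sigma'>0$ and $\sigma''>0$ on some interval.

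\section{Templates}\label{templates}

\subsection{Linear independence}
Let $V$ be a finite dimensional space of analytic functions on a connected analytic manifold.

\begin{definition}
A function $z$ is free over $V$ if each of the identities
$$P_0+\lambda\sigma(z)+P_1\sigma'(z)+P_2\sigma''(z)=0,\qquad P_0+P_1\sigma(z)+\lambda\sigma(z)^2=0,$$
with $P_i\in V$ and $\lambda\in\R$, forces all of its coefficients to vanish.
\end{definition}

\begin{lemma}\label{free}
If $h$ is analytic, $h(o)=0$ and $dh(o)\neq0$, then $vh$ is free over $V$ for all large $v$. The coordinate $z$ on $\R$ is free over any space of polynomials.
\end{lemma}

\begin{proof}
Suppose first that the $P_i$ are polynomials in $z$. Letting $z\to-\infty$ gives $P_0=0$ in either identity. The first is then covered by (A2). The second gives $P_1=-\lambda\sigma$, so $P_1=0$ and $\lambda=0$.

In general, take coordinates $X$ centered at $o$ with $X_1=h$. Choose a basis $g_i$ of $V$ whose lowest order Taylor terms, of degrees $d_i$, are linearly independent. The functions $v^{d_i}g_i(X/v)$ converge to these terms as $v\to\infty$. Suppose a nontrivial identity holds along a sequence $v\to\infty$. Evaluate it at $X/v$, expand in the rescaled basis, normalize the vector of coefficients, and pass to a subsequence. The limit is a nontrivial identity with $z=X_1$ and polynomial coefficients. Fixing the other variables contradicts the first case.
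\end{proof}

We now build a chain of single neurons, as functions of one variable $z$. Put $\psi^0=z^1=z$ and $\psi^1=\sigma(z)$, and let
$$z^k=\beta^k+v^k\psi^{k-1},\qquad \psi^k=\sigma(z^k)-\sigma(\beta^k)\qquad(2\leq k\leq q).$$
Superscripts here are layer indices. Write $\Delta^k=\prod_{i=k}^q\sigma'(z^i)$. Let $V_1=\Span(1,z)$, and let $V_{k+1}$ be spanned by the products of two elements of $V_k+\R\sigma(z^k)+\R\sigma'(z^k)$.

We choose $(\beta^k,v^k)$ successively so that $z^k$ is free over $V_k$. This is the nonvanishing of two Gram determinants that are analytic in $(\beta^k,v^k)$. By Lemma \ref{free} it holds somewhere, hence on a dense set. So we can also arrange that
$$v^k>0,\qquad\sigma'(\beta^k)>0,\qquad\sigma''(\beta^k)>0.$$

\begin{lemma}\label{chain}
The following functions are linearly independent:
\begin{gather*}
1,\qquad\psi^k\ (0\leq k\leq q),\qquad\psi^i\psi^k\ (1\leq i\leq k<q),\\
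\Delta^k\ (1\leq k\leq q),\qquad\Delta^k\psi^i\ (0\leq i<k\leq q).
\end{gather*}
\end{lemma}

\begin{proof}
Write a relation as $P+\lambda\psi^q+\sum_k\Delta^kP_k=0$, where $P\in V_q$ and $P_k\in\Span(1,\psi^0,\dots,\psi^{k-1})$. The first freeness condition for $z^q$ gives $P=0$, $\lambda=0$ and
$$P_q+\sigma'(z^{q-1})\bigl(P_{q-1}+\cdots\bigr)=0.$$
The same condition for $z^{q-1},\dots,z^1$ gives $P_k=0$ for all $k$. The second freeness condition, again in descending order, shows that the coefficients inside $P$ and each $P_k$ vanish.
\end{proof}

\subsection{A block and its level set}
A \emph{block} is a network of width five in which every layer also feeds the output. Its parameters $\vartheta$ are an affine map $W\colon\R^a\to\R^5$, biases $\beta^k$ and $5\times5$ matrices $B_k$ for $2\leq k\leq q$, and row vectors $\rho^1,\dots,\rho^q$. It computes
$$F(\vartheta,\xi)=\sum_{k=1}^q\rho^k\psi^k,\qquad\psi^1=\sigma(W\xi),\qquad\psi^k=\sigma(\beta^k+B_k\psi^{k-1})-\sigma(\beta^k).$$

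Let $\vartheta_*$ consist of five parallel copies of the chain, with inputs $z_s=\xi_s+\xi_a$ for $1\leq s\leq5$, with $\rho^q=(\gamma,\dots,\gamma)$, and with $\rho^k=0$ for $k<q$. A subscript $s$ on a function of the chain means evaluation at $z_s$. Thus $F_*=F(\vartheta_*,\cdot)=\gamma\sum_s\psi^q_s$.

Consider the paraboloid
$$\Pi=\{\xi\in\R^a:\xi_a=-\xi_1^2-\cdots-\xi_{a-1}^2\}.$$
Choose a point of $\Pi$ at which $\xi_6$, $\sum_s\psi_s^q$ and all $(\psi^q)'(z_s)$ are nonzero. The support of $y$ contains numbers of both signs, so we can choose $\gamma>0$ such that the value $Y\neq0$ of $F_*$ at this point lies in that support. Nearby, the functions $t_s=\psi_s^q$ and $\xi_7,\dots,\xi_a$ are coordinates on $\Pi$. Let $\Sigma$ be the part of $\{F_*=Y\}$ in a small coordinate box.

Put $T=V_q+V_q\sigma'(z^q)$. By freeness, $\psi^q\notin T$. Let $\cW$ be the space of functions on $\R^a$ spanned by $e(z_s)\tilde e(z_t)$ for $s\neq t$ and by $\xi_ie(z_s)$ for $i\geq6$, where $e,\tilde e\in T$.

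\begin{lemma}\label{level}
An element of $\cW+\sum_s\R\psi^q_s$ that vanishes on $\Sigma$ is a multiple of $F_*-Y$. In particular, restriction to $\Sigma$ is injective on $\cW$.
\end{lemma}

\begin{proof}
In the linear coordinates $z_1,\dots,z_5,\xi_6,\dots,\xi_a$, such an element is affine in $\xi_6,\dots,\xi_a$. The fibers of $(z_1,\dots,z_5)$ on $\Sigma$ are open pieces of ellipsoids in $\R^{a-5}$, and $a-5\geq2$. So each coefficient $g$ of this affine function vanishes on an open piece of the hyperplane $\gamma\sum t_s=Y$.

Let $E$ be a complement of the constants in $T$, and write
$$g=\sum_sg_s(t_s)+\sum_{s<s'}g_{ss'}(t_s,t_{s'}),\qquad g_{ss'}\in E\otimes E.$$
Apply $(\partial_1-\partial_3)(\partial_2-\partial_4)$, where $\partial_s=\partial/\partial t_s$. Both factors are tangent to the hyperplane, so on it
$$\partial_1\partial_2g_{12}-\partial_1\partial_4g_{14}-\partial_2\partial_3g_{23}+\partial_3\partial_4g_{34}=0.$$
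As $t_5$ does not occur, this holds on an open set of $(t_1,\dots,t_4)$. Hence $\partial_1^2\partial_2^2g_{12}=0$. Since $\psi^q\notin T$, the operator $d^2/dt^2$ is injective on $E$, so $g_{12}=0$. Likewise all $g_{ss'}$ vanish.

Now $g_s'(t_s)=g_{s'}'(t_{s'})$ for $s\neq s'$, so these derivatives equal one constant. Thus $g$ is a multiple of $F_*-Y$, locally and hence everywhere. Finally $F_*-Y\notin\cW$, because $\psi^q\notin T$. This forces the coefficients of $\xi_6,\dots,\xi_a$ to be zero, and it also gives the last assertion.
\end{proof}

Write $g(\infty)$ for the limit of $g$ as $z_1=\cdots=z_5\to-\infty$ with the other coordinates fixed. Let $\cB$ be the following set of functions, where $1\leq s,t\leq5$:
\begin{gather*}
\psi^k_s\ (1\leq k\leq q),\qquad\psi^i_s\psi^k_t\ (1\leq i,k<q),\qquad\Delta^k_s\psi^i_t\ (1\leq i<k\leq q),\\
\Delta^k_s-\Delta^k_s(\infty)\ (1\leq k\leq q),\qquad\Delta^1_s\xi_i\ (1\leq i\leq a).
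\end{gather*}
They are independent on $\R^a$ by Lemma \ref{chain}. All have $g(\infty)=0$, while $F_*-Y$ does not. By Lemma \ref{level}, \emph{they remain independent on $\Sigma$}.

Up to nonzero factors, the partial derivatives of $F$ at $\vartheta_*$ are
$$\psi^k_s,\qquad\Delta^1_s,\qquad\Delta^1_s\xi_i,\qquad\Delta^k_s\psi^{k-1}_t,\qquad\Delta^k_s-\sigma'(\beta^k)\Delta^{k+1}_s,$$
where $k\geq2$ in the last two families and $\Delta^{q+1}=1$. They are independent elements of $\Span\cB$.

The next lemma produces a prescribed residual from a constant label.

\begin{lemma}\label{realize}
Let $\cV$ be a finite dimensional space of analytic functions on $\R^a$ that restricts injectively to $\Sigma$. Let $\Lambda\in\cV^*$, and let $F_1$ be analytic. There are points $\xi^{(1)},\dots,\xi^{(K)}\in\Pi$, depending smoothly on $(\kappa,\mu)$ near $(0,0)$, such that evaluation at these points is injective on $\cV$, and the residuals $r_i=(F_*+\mu F_1)(\xi^{(i)})-Y$ satisfy
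$$\sum_ir_i\,g(\xi^{(i)})=\kappa\Lambda(g)\qquad(g\in\cV).$$
\end{lemma}

\begin{proof}
Choose points of $\Sigma$ whose evaluations form a basis of $\cV^*$. For $\mu=0$, the left side defines a map $\Pi^K\to\cV^*$ that vanishes at this tuple. It is a submersion there, because $F_*|_\Pi$ has nonzero differential along $\Sigma$. Apply the implicit function theorem.
\end{proof}

We call such a tuple of points a \emph{template}. Note that $r\to0$ as $(\kappa,\mu)\to0$.

\subsection{Finding templates in the sample}
For a unit vector $o$ and a scale $h>0$, define an affine isomorphism of $\R^a$ by
$$T_{o,h}(x)=\bigl(P_ox/h,\ 2(o\cdot x-1)/h^2\bigr),$$
where $P_o$ is orthogonal projection to $o^\perp\cong\R^{a-1}$. As $h\to0$, the image of the sphere converges locally to $\Pi$. For $x$ on the sphere, put $D=|x-o|/h$. The last coordinate of $T_{o,h}x$ is $-D^2$, and the others are at most $D$ in size. So by (A1) there is a $c_0>0$ such that, for $W$ near its value at $\vartheta_*$,
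\begin{equation}\label{tail}
|\partial_W^i\,\sigma(WT_{o,h}x)|\leq Ce^{-c_0D^2}\qquad(i=0,1,2).
\end{equation}

\begin{definition}
An $\eta$-site is a pair $(o,h)$ together with $K$ samples, the $i$th of which satisfies $|T_{o,h}x-\xi^{(i)}|\leq\eta$ and $|y-Y|\leq\eta$. Given sites with disjoint sets of samples, put $\mathsf e_{j\alpha}=\exp(-c_0|x_\alpha-o_j|^2/h_j^2)$ if sample $\alpha$ is not in site $j$, and $\mathsf e_{j\alpha}=0$ otherwise. The leakage of the family is the largest of the sums $\sum_j\mathsf e_{j\alpha}$ and $\sum_\alpha(1+|y_\alpha|)\mathsf e_{j\alpha}$.
\end{definition}

\begin{lemma}\label{sites}
Fix a template and $\eta>0$. There are constants $c,C$ such that with high probability the sample contains
\begin{enumerate}
\item[(a)] a family of at least $cn$ disjoint $\eta$-sites with leakage at most $\eta$, and
\item[(b)] a family of at least $n/(\log n)^C$ disjoint $\eta$-sites with leakage at most $e^{-c(\log n)^2}$.
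\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be the density of $x$, and $\phi_\eta$ its density on the event $|y-Y|\leq\eta$. This event has positive probability. By the theorems of Lebesgue and Egorov, there is a set of positive measure on which $c\leq\phi_\eta\leq\phi\leq C$, and whose points are Lebesgue points of both densities, uniformly. Put $\varrho=n^{-1/(a-1)}$. A maximal $2\varrho$-separated subset $\{o_j\}$ of this set has at least $cn$ points.

Let $h=\theta\varrho$, where $\theta\geq1/\log n$ is small. Call $j$ good if the open cap of radius $\varrho$ about $o_j$ contains exactly $K$ samples, and they form an $\eta$-site with $(o_j,h)$. A sample falls in the cap with probability at most $C/n$. It qualifies as the $i$th point of the site with probability at least $c\theta^{a-1}/n$. So $j$ is good with probability at least $c\theta^{K(a-1)}$, with $c$ independent of $\theta$. Changing one sample changes the number of good $j$ by at most $2$. By the bounded differences inequality, with high probability at least $c\theta^{K(a-1)}n$ indices are good.

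Since the $o_j$ are separated, $\sum_j\mathsf e_{j\alpha}\leq\lambda:=Ce^{-c_0/(2\theta^2)}$ for every $\alpha$. With high probability $\sum_\alpha(1+|y_\alpha|)\leq Cn$, and then
$$\sum_j\sum_\alpha(1+|y_\alpha|)\mathsf e_{j\alpha}\leq C\lambda n.$$
Taking $\theta=1/\log n$ gives (b). For (a), discard the at most $C\lambda n/\eta$ sites whose inner sum exceeds $\eta$. If $\theta$ is a small enough constant, then $\lambda\leq\eta$ and half of the good sites remain.
\end{proof}

From now on we also assume that $|\sum y_\alpha|\leq\eta n$, $\sum|y_\alpha|\leq Cn$ and $L_0\geq cn$. All three hold with high probability. The remaining proofs are deterministic in the data.

\section{Deep neural networks}\label{deepsec}

\begin{theorem}\label{deep}
Fix $\ell\geq3$ and $\epsilon>0$. There is a $c>0$ such that with high probability, for every multiple $m$ of $5$ with $10\leq m\leq cn$, the loss has at least $\binom{\lceil cn\rceil}{m/5}$ nondegenerate local minima with $L\geq(1-\epsilon)L_0$. Their vectors of predictions are pairwise distinct.
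\end{theorem}

Apply Lemma \ref{realize} with $\cV=\Span\cB$ and $\mu=0$. Let $\Lambda$ be $1$ on the squares $(\psi^k_s)^2$ and $0$ on the other elements of $\cB$. Then $\sum_ir_i\nabla_\vartheta F(\vartheta_*,\xi^{(i)})=0$. Fix $\kappa>0$ so small that all $|r_i|\leq|Y|/2$ and
$$H=\sum_i\bigl(\nabla_\vartheta F\,\nabla_\vartheta F^T+r_i\nabla_\vartheta^2F\bigr)(\vartheta_*,\xi^{(i)})$$
is positive definite.

Take $N=m/5$ disjoint $\eta$-sites with leakage at most $\eta$, and suppose $m\leq\eta n$. Divide the neurons of each layer into groups $I_1,\dots,I_N$ of five, one for each site. Until the final count, constants do not depend on $\eta$.

\subsection{Coordinates}
Each site can influence the output through all the other groups. The sum of these influences is not small in the usual coordinates, so we make it a coordinate.

Let $\beta^k\in\R^m$ for $k\geq2$, and $f_0\in\R$, be the preactivations and the output that result when the output $\psi^1$ of the first layer is replaced by zero. They take the place of the biases $b_2,\dots,b_\ell$. Then
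$$\zeta^k=M_k\psi^{k-1},\qquad\psi^k=\sigma(\beta^k+\zeta^k)-\sigma(\beta^k),\qquad f=f_0+M_\ell\psi^q.$$
Define row vectors by $\lambda^q=M_\ell$ and $\lambda^{k-1}=\lambda^k\diag(\sigma'(\beta^k))M_k$. Put $R(\beta,\zeta)=\sigma(\beta+\zeta)-\sigma(\beta)-\sigma'(\beta)\zeta$. Since $\lambda^k\psi^k-\lambda^{k-1}\psi^{k-1}=\lambda^kR(\beta^k,\zeta^k)$, we have
\begin{equation}\label{telescope}
f=f_0+\lambda^1\psi^1+\sum_{k=2}^q\lambda^kR(\beta^k,\zeta^k).
\end{equation}

Write $M_k=B_k+u^k$, where $B_k$ is block diagonal and $u^k$ vanishes on the diagonal blocks. Put $\rho^q=\lambda^q$, and define $\rho^{k-1}$ by
$$\lambda^{k-1}=\lambda^k\diag(\sigma'(\beta^k))B_k+\rho^{k-1}.$$
For $s,t$ in different groups, we may then write
\begin{equation}\label{cross}
u^k_{st}=\frac1{\lambda^k_s\sigma'(\beta^k_s)}\Bigl(\tau^k_{st}+\frac{\rho^{k-1}_t}{m-5}\Bigr),
\end{equation}
where $\tau^k$ vanishes on the diagonal blocks and has zero column sums. Write the first layer preactivations of group $j$ as $W_jT_{o_j,h_j}x$. Let $\vartheta_j$ consist of $W_j$ and the parts of $\beta^k,B_k,\rho^k$ indexed by $I_j$. It determines the entries of each $\lambda^k$ indexed by $I_j$.

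Where all $\lambda^k_s\sigma'(\beta^k_s)$ are nonzero, $(f_0,(\vartheta_j),(\tau^k))$ is a system of coordinates on $\R^d$. Let $p_*$ be the point with $f_0=0$, all $\vartheta_j=\vartheta_*$ and $\tau=0$. There $u=0$, and $\lambda^k_s$ is positive and independent of $s$.

For an $m\times m$ matrix, let $\|\cdot\|$ be the largest absolute row or column sum. We measure coordinate vectors by
$$\|p\|=\max\bigl(|f_0|,\ \max_j|\vartheta_j|,\ \max_k\|\tau^k\|\bigr).$$

\subsection{The model loss}
Define $L^{\rm mod}$ from $L$ by two changes. At the $i$th sample of site $j$, use the input $\xi^{(i)}$ for $W_j$, and the label $Y$. At every sample outside site $j$, set the first layer outputs of group $j$ to zero. Let $\cG$ and $\cG^{\rm mod}$ be the gradients of $L$ and $L^{\rm mod}$, with the $f_0$ component divided by $n$.

\begin{lemma}\label{model}
For small $\eta$, the Hessian of $L^{\rm mod}$ at $p_*$ is positive definite. Moreover $\|\cG^{\rm mod}(p_*)\|\leq C\eta$ and $\|D\cG^{\rm mod}(p_*)^{-1}\|\leq C$.
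\end{lemma}

\begin{proof}
Outside the sites, the model output is $f_0$. On site $j$, formula \eqref{telescope} gives
$$f=f_0+F(\vartheta_j,\cdot)+Q_j(u)+\text{terms of order three in }p-p_*,$$
where $Q_j$ is a quadratic form with two kinds of terms.

The first kind is $\frac12\lambda^k_s\sigma''(\beta^k)(\zeta^k_s)^2$ for $s\notin I_j$. To first order, $\zeta^k_s$ is a combination of the $u^i_{st}\psi^{i-1}_t$ with $2\leq i\leq k$ and $t\in I_j$, whose coefficients are positive and depend only on $i$ and $k$. The second kind comes from signals that leave $I_j$ and return to a neuron $t\in I_j$ in layer $k$. At fixed $\lambda$, the derivative of \eqref{telescope} in $\zeta^k_t$ is a combination of $\Delta^k_t$ and $1$. So these terms are combinations of $\Delta^k_t\psi^i_{t'}$ and $\psi^i_{t'}$ with $1\leq i\leq k-2$.

The functional $\Lambda$ kills the second kind and turns the first into a sum of squares. Hence the contribution of the $Q_j$ to the Hessian is a positive combination of the squared Frobenius norms $|u^k|_F^2$. By \eqref{cross}, the Hessian at $p_*$ is the form
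$$n\dot f_0^2+\sum_j\bigl(2\dot f_0\,g\cdot\dot\vartheta_j+\dot\vartheta_j^TH\dot\vartheta_j\bigr)+\sum_{k=2}^qc_k\Bigl(|\dot\tau^k|_F^2+\frac{|\dot\rho^{k-1}|^2}{m-5}\Bigr).$$
Here the vector $g=\sum_i\nabla_\vartheta F(\vartheta_*,\xi^{(i)})$ and the numbers $c_k>0$ are fixed.

Apart from $f_0$, this form is block diagonal. It is scalar on each $\tau^k$, and at least $H$ on each $\vartheta_j$. The Schur complement for $f_0$ is at least $n-Cm\geq n/2$. This gives positivity and the bound on the inverse. The gradient at $p_*$ vanishes except in $f_0$, where it is $-\sum y_\alpha+O(m)=O(\eta n)$.
\end{proof}

\subsection{Estimates uniform in the width}

\begin{lemma}\label{uniform}
On a ball of fixed radius about $p_*$,
$$\|D^2\cG^{\rm mod}\|\leq C,\qquad\|\cG-\cG^{\rm mod}\|+\|D\cG-D\cG^{\rm mod}\|\leq C\eta.$$
On this ball, each prediction is within $C(\eta+\|p-p_*\|)$ of the model prediction at $p_*$.
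\end{lemma}

\begin{proof}
Put $\omega_\alpha=1+|y_\alpha|$. Give $\R^m$ the maximum norm, and give residual vectors $r\in\R^n$ the norm $\max|r_\alpha|/\omega_\alpha$. For $m\times n$ matrices put
$$\|X\|=\max\Bigl(\max_s\sum_\alpha\omega_\alpha|X_{s\alpha}|,\ \max_\alpha\sum_s|X_{s\alpha}|\Bigr).$$
The products $MX$, $M^TX$, $Xr$ and $X\diag(r)\tilde X^T$, and all entrywise products, are multilinear maps of norm at most $1$. So is $\lambda X$, with the maximum norm on the result.

Suppose $\varphi(\beta,\zeta)$ is smooth and vanishes at $\zeta=0$. Writing $\varphi=\zeta\tilde\varphi$ shows that the map $(\beta,X)\mapsto(\varphi(\beta_s,X_{s\alpha}))$ has derivatives of each order that are bounded on bounded sets, independently of $m$ and $n$.

Regard $\psi^k$ and $\zeta^k$ as $m\times n$ matrices, let $r=\Phi-y$, and differentiate \eqref{telescope} with $\lambda,\beta,M$ treated as independent. Let $\circ$ be the entrywise product, with vectors in $\R^m$ repeated across columns. Starting from $e^q=0$, put
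$$\delta^k=\lambda^k\circ R_\zeta+e^k\circ\sigma'(\beta^k+\zeta^k),\qquad e^{k-1}=M_k^T\delta^k,$$
where $R$ and its derivatives are evaluated at $(\beta^k,\zeta^k)$. Then for $k\geq2$,
$$\partial_{M_k}L=\delta^k\diag(r)(\psi^{k-1})^T,\quad\partial_{\lambda^k}L=Rr,\quad\partial_{\beta^k}L=(\lambda^k\circ R_\beta+e^k\circ R_\zeta)r.$$
Also $\partial_{\lambda^1}L=\psi^1r$. The derivatives in the $i$th parameter of each first layer neuron form the vector $((\lambda^1+e^1)\circ\partial_i\psi^1)r$.

The functions $R,R_\zeta,R_\beta$ vanish at $\zeta=0$, and $\sigma'(\beta+\zeta)=\sigma'(\beta)+R_\zeta$. So these formulas use only the operations above. Formula \eqref{cross} and its chain rule also use diagonal scalings, extraction of blocks, row sums, column averages, and the map sending $\rho$ to the matrix with entries $\rho_t/(m-5)$. All of these are bounded, and so is $r\mapsto\frac1n\sum r_\alpha$.

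Thus $\cG$ is a function of $p$, of $y$, and of the matrices $\psi^1$ and $\partial_i\psi^1$, with uniformly bounded first and second derivatives. The same function gives $\cG^{\rm mod}$. The model matrices have bounded $C^2$ norm as functions of $(W_j)$. By \eqref{tail} and the definition of a site, the true matrices differ from them by $O(\eta)$ in $C^1$, and the labels differ by at most $\eta$. This proves the estimates. The statement on predictions follows in the same way from \eqref{telescope}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{deep}]
Let $H_*$ be the Hessian of $L^{\rm mod}$ at $p_*$, and consider
$$p\longmapsto p-H_*^{-1}\nabla L(p)=p-D\cG^{\rm mod}(p_*)^{-1}\cG(p).$$
By Lemmas \ref{model} and \ref{uniform}, this map moves $p_*$ by $O(\eta)$, and its derivative has norm $O(\eta+\|p-p_*\|)$. So for small $\eta$ it is a contraction of a small ball, and has a fixed point $p$ with $\|p-p_*\|\leq C\eta$. This is a critical point of $L$. The eigenvalues of $H_*^{-1}\nabla^2L(p)$ are within $1/2$ of $1$. Since $H_*$ is positive definite, so is $\nabla^2L(p)$.

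The predictions at $p$ are $O(\eta)$ outside the chosen sites. On the chosen sites they are at least $|Y|/2-C\eta$ in size. So for small $\eta$, different sets of sites give different predictions, and $L(p)\geq L_0-C\eta n\geq(1-\epsilon)L_0$. Fix such an $\eta$. By Lemma \ref{sites}(a) there are $\lceil cn\rceil$ sites to choose from, for some $c\leq\eta$.
\end{proof}

\section{Networks with two hidden layers}\label{manysec}

\begin{theorem}\label{many}
Let $\ell=3$, and fix $A>1$ and $\epsilon>0$. There is an $m_0$ such that with high probability, for every multiple $m$ of $5$ with $m_0\leq m\leq n^{1-\epsilon}$, the loss has at least $A^d$ nondegenerate local minima with $L\geq(1-\epsilon)L_0$.
\end{theorem}

Again we give five first layer neurons to each of $N=m/5$ sites. Five \emph{heavy} neurons of the second layer complete the block at all the sites at once. The other $m'=m-5$ neurons of that layer are \emph{light}. They have small positive output weights, and each takes one of $J$ states at each site. So a light neuron is described by a word $w_s\in(\Z/J)^N$. The main difficulty is to keep all $m'$ output weights positive at the minimum. We achieve this by letting each neuron choose among the $J$ shifts $w_s+k$ of its word.

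\subsection{Words}
Given an array $w=(w_1,\dots,w_{m'})$ of words, shifts $k\in(\Z/J)^{m'}$ and $t\in\R^{m'}$, put
$$Z_jt=\sum_st_s\bigl(\mathbf e_{w_s(j)+k_s}-\tfrac1J\mathbf 1\bigr)\in\R^J,$$
where the $\mathbf e_l$ are the standard basis vectors.

\begin{lemma}\label{words}
Let $J$ exceed an absolute constant, and let $N$ be large in terms of $J$. For $j\leq N$ and $l\in\Z/J$, let $X_j(l)\in\R^2$ have norm at most $1$, with $\sum_{j,l}X_j(l)=0$. There are at least $\frac12J^{m'N/5}$ arrays $w$ such that for every choice of shifts,
\begin{enumerate}
\item[(a)] $|\sum_jX_j(w_s(j)+k_s)|\leq C(J)$ for all $s$, and
\item[(b)] $\sum_j|Z_jt|^2\geq cN|t|^2$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose the letters at random on a set $I$ of sites, and use the other sites to achieve (a).

Let $\bar X_j$ be the mean of $X_j$, and put $\mathbf X_j(l)=(X_j(l+k)-\bar X_j)_{k\in\Z/J}\in\R^{2J}$. These vectors sum to zero over $l$. Since $\sum\bar X_j=0$, condition (a) asks for a bound on $\sum_j\mathbf X_j(w_s(j))$.

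On the dual of their span, put $h_j(\theta)=\max_l|\theta\cdot\mathbf X_j(l)|$, and use the norm $\|\theta\|=\sum_jh_j(\theta)$. An Auerbach basis for this norm shows that $\sum_j\max_{\|\theta\|\leq1}h_j(\theta)\leq2J$. So at least half of the $j$ satisfy $h_j\leq(4J/N)\|\cdot\|$. Select each of these with probability $1/2$. By Hoeffding's inequality on a finite net, there is an outcome $I$ with $N_1=|I|\geq N/5$ and $\sum_{j\notin I}h_j\geq\frac13\|\cdot\|$.

The convex hull $P_j$ of the $\mathbf X_j(l)$ has support function at least $h_j/J$. Hence $\sum_{j\notin I}P_j$ contains the ball of radius $1/(3J)$ in the dual norm. Now choose the letters $w_s(j)$, $j\in I$, independently and uniformly. By Hoeffding's inequality, with probability $1-o(1)$ all the sums $\sum_{j\in I}\mathbf X_j(w_s(j))$ lie in this ball, and so do their negatives. The Shapley--Folkman lemma \cite{starr} says that a point in a sum of polytopes in $\R^{2J}$ is a sum of points of these polytopes, all but $2J$ of which are vertices. So each word can be completed to satisfy (a).

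It remains to show that with probability $1-o(1)$, condition (b) holds already for the sum over $I$. Write $|Zt|^2$ for that sum. We use the division into compressible and incompressible vectors of \cite{rv}. By Parseval's identity on $\Z/J$, with $\omega=e^{2\pi i/J}$,
$$|Zt|^2=\frac1J\sum_{l\neq0}\sum_{j\in I}\Bigl|\sum_s\omega^{lw_s(j)}\,\omega^{lk_s}t_s\Bigr|^2.$$
Each matrix $(\omega^{lw_s(j)})$ has independent centered entries of modulus one, and $m'\leq25N_1$. Such a matrix has norm at most $C_1\sqrt{N_1}$ with probability $1-o(1)$, where $C_1$ is absolute \cite[Theorem 4.4.5]{vershynin}. So $|Zt|\leq C_1\sqrt{N_1}|t|$ for all shifts. Put $\rho=1/(12C_1)$.

For fixed shifts and a fixed unit vector $t$, the variables $|Z_jt|^2$ are independent, with mean $1-1/J$ and variance at most $2/J$. For large $J$, each is below $1/2$ with probability at most $1/100$. Thus $|Zt|\geq\frac12\sqrt{N_1}$ except with probability $5^{-N_1}$. Consider a $\rho$-net of the unit vectors with at most $\varsigma N_1$ nonzero entries, together with the shifts of those entries. For small $\varsigma=\varsigma(J)$ there are at most $2^{N_1}$ cases. A union bound gives $|Zt|\geq\frac14\sqrt{N_1}$ for every unit vector whose entries, apart from the $\varsigma N_1$ largest, have total norm at most $\rho$.

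For any other unit vector, those remaining entries are each $O((\varsigma N_1)^{-1/2})$ and have total norm above $\rho$. By the central limit theorem, their contribution to $Z_jt$ is asymptotically Gaussian on $\mathbf 1^\perp$, uniformly in $t$, with covariance at least $\rho^2/J$ times the identity. Conditioning on the other letters and bounding the Gaussian density gives
$$\Pr(|Z_jt|\leq\rho/12)\leq4^{-(J-1)}+o(1)\leq2^{-J}.$$
So $|Zt|\geq\rho\sqrt{N_1}/24$ except with probability $2^{N_1-JN_1/2}$. A net of these vectors with mesh $\rho/(48C_1)$, together with all shifts, has at most $(CJ)^{25N_1}$ elements, with $C$ absolute. For large $J$ a union bound completes the proof of (b).
\end{proof}

\subsection{The template}
Fix $J\geq A^{60}$ large enough for Lemma \ref{words}. On a site, a light neuron with bias $b$ and weights $u\in\R^5$ contributes a multiple of
$$\chi(b,u,W;\xi)=\sigma(b+u\cdot\sigma(W\xi))-\sigma(b).$$

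Let $U\subset\cW$ be spanned by $1$, the $\psi^1_s$, the $\psi^1_s\psi^1_t$, and the products of the $\sigma'(z_s)$ with affine functions. Since $z_1,z_2$ are part of a coordinate system on $\Sigma$, some $\psi^1_1-\lambda\psi^1_2$ has a zero on $\Sigma$ with nonzero differential. By Lemma \ref{free} on $\Sigma$, we can choose $u_l\in\R^5$ successively for $l\in\Z/J$, so that $\hat z_l=u_l\cdot\psi^1$ is free over the span of $U$, $\cB$, and the following functions for the earlier indices:
\begin{equation}\label{new}
\chi_l=\sigma(\hat z_l)-\sigma(0),\qquad g\sigma'(\hat z_l)-g(\infty)\sigma'(0),\qquad g\sigma''(\hat z_l)-g(\infty)\sigma''(0),
\end{equation}
where $g\in U$. Let $\cV$ be the sum of $\Span\cB$ and the spaces spanned by the families \eqref{new}. By freeness and Lemma \ref{level}, this sum is direct and restricts injectively to $\Sigma$.

Let $\Lambda$ send each function of the third kind in \eqref{new} to the integral of $g$ over the unit ball of $\R^a$. Let it vanish on the first two kinds and on $\cB$. Then at each $(0,u_l,W_*)$, the functional $\Lambda$ kills $\chi$ and all its first derivatives. Applied to the Hessian of $\chi$ in $(b,u)$, it gives the positive definite form $\int(\dot b+\dot u\cdot\psi^1)^2$.

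Apply Lemma \ref{realize} with $F_1=\frac1J\sum_l\chi_l$. In this section $\rho^1$ is held at $0$. Fix $\kappa>0$ so small that for $\mu=0$, the form
\begin{equation}\label{positive}
\sum_i\Bigl[\Bigl(\nabla_\vartheta F\cdot\dot\vartheta+\sum_l\dot\pi_l\chi_l\Bigr)^2+r_i\,\dot\vartheta^T\nabla^2_\vartheta F\,\dot\vartheta\Bigr](\xi^{(i)})
\end{equation}
is positive definite in $(\dot\vartheta,\dot\pi)$.

We will take $\mu>0$ small, then $\eta$ small in terms of $\mu$, and then $N$ large. Constants $c,C$ do not depend on $\mu$ or $\eta$. By Lemma \ref{sites}(b), we have $N$ disjoint $\eta$-sites for the template with parameter $\mu$, with leakage smaller than every negative power of $n$.

\subsection{Eliminating the local parameters}
Let $f_0$ be as in Section \ref{deepsec}. Let $G$ consist of $f_0$ and the biases and output weights of the heavy neurons. Let $\theta_j$ consist of $W_j$ and the weights from group $j$ to the heavy neurons. Their values at $\vartheta_*$, with $f_0=0$, are $G_*$ and $\theta_*$. Light neuron $s$ has output weight $t_s$, bias $b_s$, and weights $u_{sj}$ on group $j$.

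Setting the outputs of each first layer group to zero outside its site turns $L$ into
\begin{equation}\label{decoupled}
\tilde L=\frac12\sum_{\alpha\text{ in no site}}(f_0-y_\alpha)^2+\frac12\sum_j\Bigl|P_j(G,\theta_j)+\sum_st_s\chi^{(j)}(b_s,u_{sj},\theta_j)\Bigr|^2.
\end{equation}
Here $P_j$ and $\chi^{(j)}$ are the vectors in $\R^K$ that list $f_0+F-y$ and $\chi$ on the actual samples of site $j$.

Let $\zeta=(r,\theta)$ be near $\zeta_*=(r_*,\theta_*)$, where $r_*$ is the residual of the template for $\mu=0$. For $|b|\leq\delta$, with $\delta$ a small constant, let $g_j(l,b;\zeta)$ be the minimum of $r\cdot\chi^{(j)}(b,u,\theta)$ over $u$ near $u_l$. By the choice of $\Lambda$, this minimum is nondegenerate and smooth, and $\partial_b^2g_j\geq c$. For a finitely supported measure $\nu$ on $(\Z/J)\times[-\delta,\delta]$, put
$$\cL_j(G,\nu;\zeta)=r\cdot P_j(G,\theta)-\tfrac12|r|^2+\int g_j(\,\cdot\,;\zeta)\,d\nu.$$

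When $\mu=\eta=0$, $G=G_*$ and $\nu=0$, the point $\zeta_*$ is critical for $\cL_j$. The Hessian in $r$ is minus the identity, and its Schur complement in $\theta$ is positive definite by \eqref{positive}. So on the convex set
\begin{equation}\label{domain}
|G-G_*|\leq\mu,\qquad\nu\geq0\text{ of mass at most }2\mu,
\end{equation}
there is a nondegenerate critical point $\zeta_j=\zeta_*+O(\mu)$. Let $\cR_j(G,\nu)$ be its critical value, and put $g_{jl}(b)=g_j(l,b;\zeta_j)$. These functions give the derivative of $\cR_j$ in $\nu$, and they satisfy
\begin{equation}\label{convex}
g_{jl}''\geq c,\qquad|g_{jl}'(0)|\leq C\mu.
\end{equation}

Suppose $\nu$ has masses $t_s>0$ at the points $(l_s,b_s)$. Since $\frac12|X|^2=\max_r(r\cdot X-\frac12|r|^2)$, the number $\cR_j$ is a critical value of the $j$th term of \eqref{decoupled} in the variables $\theta_j$ and $(u_{sj})_s$, with $u_{sj}$ near $u_{l_s}$. This critical point is a nondegenerate minimum. Indeed, the Hessian in the $u_{sj}$ is at least $c\min t_s$. After they are eliminated, the Hessian in $\theta_j$ is the Schur complement of $\partial_\zeta^2\cL_j$, which is at least $c$. So we study
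$$\cR(G,\nu_1,\dots,\nu_N)=\frac12\sum_{\alpha\text{ in no site}}(f_0-y_\alpha)^2+\sum_j\cR_j(G,\nu_j).$$

We first find a reference point, at which the light mass is spread evenly over the states.

\begin{lemma}\label{reference}
Let every $\nu_j$ be the measure $\bar\nu$ with mass $\bar t/J$ at each $(l,\bar b)$. Then $\cR$, as a function of $(G,\bar t,\bar b)$, has a critical point $(\bar G,\bar t,\bar b)$ within $O_\mu(\eta)$ of $(G_*,\mu,0)$. Let $\bar g_{jl}$ be the functions $g_{jl}$ at this point. The vectors $(\bar g_{jl}(\bar b),\bar g_{jl}'(\bar b))$ are $O_\mu(\eta)$, and their sum over $j$ and $l$ is zero.
\end{lemma}

\begin{proof}
Suppose first that a site is an exact copy of the template. At $(G_*,\mu,0)$, the point $\zeta_j$ consists of $\theta_*$ and the residual from Lemma \ref{realize}. By the choice of $\Lambda$, we have $g_{jl}(0)=g'_{jl}(0)=0$, and $\cR_j$ is critical in all variables except $f_0$. By \eqref{positive} and \eqref{convex}, its Hessian in these variables is at least $c$ away from $\bar b$. The $\bar b$ diagonal entry is at least $c\mu-C\mu^2$, and the mixed entries are $O(\mu)$. So this Hessian is invertible.

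For the actual sites, divide the critical point equation for $f_0$ by $n$ and the others by $N$. We may assume $N\leq\eta n$. The result is within $O(\eta)$ in $C^1$ of the system consisting of $f_0=0$ and the equations for an exact site. That system has a nondegenerate solution, which persists. The last assertion is criticality in $\bar t$ and $\bar b$.
\end{proof}

Let $\dot\nu$ be a combination of point masses and their first derivatives. Let $\dot\pi\in\R^J$ list its total masses on the $J$ intervals, and put
$$[\dot\nu]=\sup\{\langle\dot\nu,\phi\rangle:\ \phi\in C^1,\ \phi(l,\bar b)=0\text{ for all }l,\ |\partial_b\phi|\leq1\}.$$
Since $\cL_j$ is affine in $\nu$, the second derivative of $\cR_j$ is
$$Q_j(\dot G,\dot\nu)=\partial_G^2\cL_j[\dot G,\dot G]-X^T(\partial_\zeta^2\cL_j)^{-1}X,\qquad X=\partial_\zeta\partial_G\cL_j\,\dot G+\langle\dot\nu,\partial_\zeta g_j\rangle.$$
The last pairing equals $\sum_l\dot\pi_l\,\partial_\zeta g_j(l,\bar b)+O([\dot\nu])$. When $\mu=\eta=0$ and $\dot f_0=[\dot\nu]=0$, the form $Q_j$ is the minimum of \eqref{positive} over $\dot\theta$. By continuity, throughout \eqref{domain},
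\begin{equation}\label{second}
c(|\dot G|^2+|\dot\pi|^2)-C\dot f_0^2-C[\dot\nu]^2\ \leq\ Q_j\ \leq\ C(|\dot G|^2+|\dot\pi|^2+[\dot\nu]^2).
\end{equation}
Likewise $|\dot\zeta_j|\leq C(|\dot G|+|\dot\pi|+[\dot\nu])$. In the second derivative of $\cR$, the terms $-C\dot f_0^2$ are absorbed by the samples in no site, because $N=o(n)$.

\subsection{Positivity of the output weights}
By Lemmas \ref{words} and \ref{reference}, for small $\eta$ there are at least $\frac12J^{m'N/5}$ arrays that satisfy Lemma \ref{words}(b) and
\begin{equation}\label{balanced}
|\bar\gamma_s(\bar b)|\leq\mu^2,\qquad|\bar\gamma_s'(\bar b)|\leq\mu^2,\qquad\text{where }\bar\gamma_s=\sum_j\bar g_{j,\,w_s(j)+k_s},
\end{equation}
for all $s$ and all shifts. Fix one of them. A \emph{configuration} consists of $G$ and triples $(k_s,t_s,b_s)$ with
$$|G-G_*|\leq\mu,\qquad t_s\geq N^{-3},\qquad\sum t_s\leq2\mu,\qquad|b_s|\leq\delta.$$
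It defines measures $\nu_j$, with mass $t_s$ at $(w_s(j)+k_s,b_s)$.

\begin{proposition}\label{interior}
At a configuration that minimizes $\cR$, all the inequalities above are strict, and the Hessian of $\cR$ in $(G,t,b)$ is at least $cN^{-2}$.
\end{proposition}

\begin{proof}
For any configuration, let $\pi_j\in\R^J$ list the masses of $\nu_j$, and put
$$\cE=N|G-\bar G|^2+\sum_j\Bigl|\pi_j-\frac{\bar t}J\mathbf 1\Bigr|^2,\qquad\cS=N\sum_st_s(b_s-\bar b)^2.$$
The $j$th term of $\cE$ equals $|Z_jt|^2+(\sum t_s-\bar t)^2/J$. By Lemma \ref{words}(b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{gap}
\cE\geq c\Bigl(\sum t_s\Bigr)^2+c\Bigl(\sum t_s-\bar t\Bigr)^2\geq c\mu^2.
\end{equation}

Let $\varphi\colon[0,1]\to\R$ be the restriction of $\cR$ to the segment, in the variables $(G,\nu_j)$, from the reference point to the configuration. We have $[\nu_j-\bar\nu]^2\leq2\mu\cS/N$, so \eqref{second} gives $\varphi''\geq c\cE-C\mu\cS$. By Lemma \ref{reference}, \eqref{convex} and \eqref{balanced},
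$$\varphi'(0)=\sum_st_s\bar\gamma_s(b_s)\geq c\cS-C\mu^3.$$
Therefore, for small $\mu$,
\begin{equation}\label{energy}
\min\bigl(\varphi(1)-\varphi(0),\ \varphi'(1)\bigr)\geq c(\cE+\cS)-C\mu^3.
\end{equation}

As a test, take $G=\bar G$, $t_s=\bar t/m'$, $b_s=\bar b$, and independent uniform shifts. The expected value of $\cE$ is at most $N\bar t^2/m'\leq C\mu^2$. By \eqref{second} and \eqref{balanced}, some choice of shifts has $\varphi(1)-\varphi(0)\leq C\mu^2$. From now on consider a minimizer. By \eqref{energy}, it satisfies
\begin{equation}\label{small}
\cE+\cS\leq C\mu^2.
\end{equation}
So $|G-\bar G|$ and $|\sum t_s-\bar t|$ are $O(\mu/\sqrt N)$, and the constraints on $G$ and $\sum t_s$ are strict.

Put $\gamma_s=\sum_jg_{j,\,w_s(j)+k_s}$, using the functions $g_{jl}$ at the minimizer. Then $\partial\cR/\partial t_s=\gamma_s(b_s)$ and $\partial\cR/\partial b_s=t_s\gamma_s'(b_s)$. By \eqref{convex}, $\pm\gamma'_s(\pm\delta)>0$ for small $\mu$. Hence $|b_s|<\delta$ and $\gamma_s'(b_s)=0$. Also $\gamma_s(b_s)\geq0$, with equality unless $t_s=N^{-3}$. Since $\gamma_s=O(N)$, we get $\sum t_s\gamma_s(b_s)=O(1/N)$. Now \eqref{gap} and \eqref{energy} give
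$$c\mu^2\leq\varphi'(1)=\sum_st_s\gamma_s(b_s)-\frac{\bar t}J\sum_{j,l}g_{jl}(\bar b),\qquad\text{so}\qquad\frac1J\sum_{j,l}g_{jl}(\bar b)\leq-c\mu.$$

For every $s$, the last expression is the average over $k$ of $\sum_jg_{j,\,w_s(j)+k}(\bar b)$. Suppose $t_s=N^{-3}$. Replace $b_s$ by $\bar b$, and $k_s$ by a shift that is no worse than this average. By \eqref{second}, this changes $\cR$ by at most $-c\mu N^{-3}+CN^{-5}<0$, a contradiction. So all the inequalities are strict.

It remains to bound the Hessian. Let $\bar\zeta_j$ be the value of $\zeta_j$ at the reference point. By \eqref{small} and the bound on $\dot\zeta_j$, we have $\sum_j|\zeta_j-\bar\zeta_j|^2\leq C\mu^2$. With \eqref{balanced}, this gives $|\gamma_s'(\bar b)|\leq C\mu\sqrt N$. Since $\gamma_s''\geq cN$ and $\gamma_s'(b_s)=0$, it follows that $\sum_s(b_s-\bar b)^2\leq C\mu^2$. For a variation $(\dot G,\dot t,\dot b)$ we therefore have
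$$[\dot\nu_j]^2\leq\Bigl(\sum_s|\dot t_s||b_s-\bar b|+\sum_st_s|\dot b_s|\Bigr)^2\leq C\mu^2|\dot t|^2+4\mu\sum_st_s\dot b_s^2.$$
The second derivative of $\cR$ in this direction is
$$(n-KN)\dot f_0^2+\sum_jQ_j(\dot G,\dot\nu_j)+\sum_s\bigl(2\dot t_s\dot b_s\gamma_s'(b_s)+t_s\dot b_s^2\gamma_s''(b_s)\bigr).$$
By Lemma \ref{words}(b), $\sum_j|\dot\pi_j|^2\geq cN|\dot t|^2$. So by \eqref{convex} and \eqref{second}, for small $\mu$ the second derivative is at least $cN(|\dot G|^2+|\dot t|^2+\sum_st_s\dot b_s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
For each array, Proposition \ref{interior} gives a nondegenerate local minimum of $\tilde L$. Eliminate first the $u_{sj}$, then the $\theta_j$, then $(G,t,b)$. The three successive Schur complements of the Hessian are at least $n^{-C}$, and its entries are at most $n^C$. So its least eigenvalue is at least a fixed negative power of $n$.

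Near this point, the third derivatives of $\tilde L$ are at most $n^C$. By \eqref{tail} and the bound on the leakage, $L-\tilde L$ is smaller in $C^2$ than every negative power of $n$. The contraction argument used for Theorem \ref{deep}, now in the Euclidean norm, gives a nondegenerate local minimum of $L$ within distance $1/n$. Its predictions outside the sites are $O(\mu)$, so $L\geq(1-\epsilon)L_0$ for small $\mu$.

The weights $u_{sj}$ at this minimum determine the shifted words $w_s+k_s$. So each minimum arises from at most $J^{m'}$ arrays. For large $m$, the number of minima is therefore at least
$$\tfrac12J^{m'(N/5-1)}\geq J^{m^2/30}\geq A^{2m^2}\geq A^d.\qedhere$$
\end{proof}

\section{Mildly overparameterized regime}\label{mildsec}

We now check that the minima above are not global once $m$ has order $\sqrt n$. Interpolation at this order of width is known, see \cite{madden}. We include a short proof under our hypotheses.

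\begin{proposition}\label{onto}
If the inputs are distinct and $m\geq2\lceil\sqrt n\rceil$, then $\Phi$ maps onto $\R^n$, and $d\Phi$ has rank $n$ on a dense open set.
\end{proposition}

\begin{proof}
Put $k=\lceil\sqrt n\rceil$, and let $t$ be a linear function that separates the inputs. Choose $b$ at which no derivative of $\sigma$ vanishes. By taking finite differences, as in \cite{pinkus}, every polynomial in $t$ of degree at most $k$ is a limit, as $h\to0$, of combinations of the $k+1$ neurons $\sigma(b+iht)$, $0\leq i\leq k$.

The monomials $t^{i+kj}$ with $0\leq i,j<k$ span all functions on the inputs. By finite differences again, so do the functions $t^i\sigma'(b+jht^k)$ for small $h$. Take $k$ second layer neurons with preactivations close to $b+jht^k$, and add their outputs. The derivatives of this sum in the second layer weights then span $\R^n$.

Subtract a second copy of these $k$ neurons. Pass the result through any remaining layers by single neurons, at a point where $\sigma'\neq0$. After adjusting the last bias, $\Phi=0$ and $d\Phi$ has rank $n$. So the image of $\Phi$ contains a neighborhood of $0$, and scaling the last layer gives all of $\R^n$. Density of the regular points follows from analyticity.
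\end{proof}

\begin{corollary}\label{disconnected}
Let $m>2\lceil\sqrt n\rceil$ be a width covered by Theorem \ref{deep}. With high probability over the inputs, there is a nonempty open set of label vectors for which the locus of global minima has both a compact component and an unbounded component.
\end{corollary}

\begin{proof}
Let $p$ be a minimum from Theorem \ref{deep}, and let $B$ be a small closed ball about it. Since $L>L(p)$ on $\partial B$, we have $\Phi(p)\notin\Phi(\partial B)$. Choose a regular point $p'$ in the interior of $B$ with $\Phi(p')\notin\Phi(\partial B)$. For all $y'$ near $\Phi(p')$, the fiber $\Phi^{-1}(y')$ meets $B$ but not $\partial B$, so it has a compact component. By Proposition \ref{onto}, the fiber also contains a network with an unused neuron, whose incoming weights are arbitrary.
\end{proof}

\section{Very wide regime}\label{widesec}

\begin{proposition}\label{wide}
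If $m\geq n$, every critical point of $L$ lies on a line of critical points. This holds for every data set.
\end{proposition}

\begin{proof}
The outputs of the $m$ first layer neurons and the constant $1$ are linearly dependent on the sample. So there is a $(v,v_0)\neq0$ with $v\cdot\psi^1(x_\alpha)+v_0=0$ for all $\alpha$. Let $\delta$ be the $m\times n$ matrix of derivatives of $L$ in the second layer preactivations. Criticality in $b_2$ says that its rows sum to zero. So $u^T\delta=0$ for some $u\neq0$.

Add any multiple of $(uv^T,v_0u)$ to $(M_2,b_2)$. This changes no preactivation on the sample, and it changes neither $\delta$ nor $M_2^T\delta$. So the gradient remains zero.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Comparison of regimes}
The ability to fit the data and the disappearance of isolated minima occur at different scales. The first needs width of order $\sqrt n$, that is, order $n$ parameters. By Theorem \ref{deep} and Proposition \ref{wide}, the second needs width of order $n$, that is, order $n^2$ parameters. This holds at each fixed depth and for each law in Section \ref{setting}, even when $y$ is a linear function of $x$. In particular, the hypothesis of linear width in the degeneracy results of \cite{cooper}, and in the absence of spurious valleys, cannot be weakened by more than a constant factor on such data.

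Between the two scales, Theorem \ref{many} shows that for two hidden layers, $\frac1d\log$ of the number of components of the critical locus tends to infinity. By B\'ezout's theorem, a polynomial of degree $D$ in $d$ variables has at most $(D-1)^d$ nondegenerate critical points. So polynomial models of fixed degree, such as the spin glass model of \cite{choromanska}, undercount even the local minima.

\subsection{Conclusion}
Several questions remain. We have proved the superexponential count only for two hidden layers, and we have no matching upper bound. Our constants depend on the input dimension, and we have not treated dimensions that grow with $n$. The restriction to widths divisible by five comes from the size of our blocks. Corollary \ref{disconnected} concerns an open set of labels, and we do not know whether the locus of global minima is disconnected for typical labels.

Finally, we do not claim that gradient descent from a standard initialization is likely to find these minima. Our results show that its success at mild overparameterization cannot be explained by their absence. An explanation has to account for the size of their basins under the initialization.

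\end{document}
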